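# Resolvable Expressive Capacity of Large Physical Systems with Noisy Random Encodings: An Exact Law and the Role of Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The resolvable expressive capacity (REC) counts the functions that a physical system can approximate from $S$ measurement shots. It is defined by an eigenproblem of size exponential in the number of qubits. We solve this problem in a large-system limit. A uniform $d$-dimensional input drives $M$ phases through Gaussian random weights and uniform random offsets. Each phase suffers independent Gaussian noise of variance $\gamma>0$, and $d,\gamma,S$ stay fixed as $M\to\infty$. The device that converts the phases into an outcome is arbitrary, provided it is chosen independently of the weights and offsets. We determine its REC $C_T$, up to an error $o(M^{d/2})$, from the distribution of one scalar, the squared norm of the score. When this scalar concentrates, the eigentask problem reduces to the heat equation. Two consequences follow. For lattice circuits of fixed depth, and with the error averaged over $\gamma$, correlations among the measured bits change $C_T^{2/d}$ in proportion to the rate at which noise destroys their expected total correlation. Among quantum circuits of any depth that use each phase in one qubit rotation, independent Ramsey qubits maximize the REC to leading order.

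## I. Introduction

A physical device can serve as a learning machine if its response to an input is measured and passed to a trained linear layer. Without noise, the total capacity of such a machine equals its number of linearly independent features [1]. For $L$ qubits this can be $2^L$. In practice the features are estimated from finitely many shots, and many of their linear combinations are buried in sampling noise.

Hu *et al.* [2] quantified this loss by the REC. They showed that it is determined by a set of orthogonal functions, the eigentasks, and their noise-to-signal ratios (NSR). They solved the problem for quantum 2-designs and measured the spectrum on a superconducting processor. The measured REC rose and fell with the expected total correlation (ETC) of the output bits. They reported this as an empirical trend and noted that they had no derivation of it.

Their work leaves two questions. What does the REC become in a large interacting system, where the eigenproblem cannot be written down? And what law, if any, connects it to correlations?

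Later work has argued for polynomial upper bounds on the capacity of physical reservoirs [3] and has derived eigentask scalings in sub-Rayleigh imaging [4]. Fisher information has been used to diagnose quantum reservoirs [5]. For many qubits, eigentasks have been computed on small subsets [6], and the growth of the infinite-shot capacity has been fitted to simulations of up to 20 spins [7]. To our knowledge, no formula is known for the finite-shot REC of a general large system with all outcome frequencies available to the readout.

We answer both questions for the noisy random encodings of Sec. II A, at fixed input dimension, noise strength and shot number.

- **Theorem 1** gives the REC of any system up to $o(M^{d/2})$. It assumes nothing about locality, depth or coupling strength.
- **Theorem 2** relates REC to ETC for lattice circuits of fixed depth, in an average over noise strengths. The relevant quantity is the derivative of the ETC with respect to noise, which can have either sign.
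- **Theorem 3** identifies the largest leading-order REC among quantum circuits with a given number of uploads per phase. A product of small independent devices attains it.

For independent observations, formulas that count distinguishable inputs by Fisher information are classical [8]. Here the outcome is a single observation with arbitrary internal structure, so Gaussian behavior must come from the encoding. We use the conditional central limit theorem for random projections [9,10], which requires concentration of posterior overlaps. Such concentration is usually obtained by averaging over an added perturbation [11]. We prove it at every fixed noise strength, with stretched-exponential tails. These tails let us rule out confusion between distant inputs, which a local limit theorem cannot do.

Section II states the model and the general law. Section III applies it to quantum circuits, and Sec. IV discusses its scope. The proofs are in the appendices.

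## II. Theoretical Analysis

### A. Physical systems with noisy random encodings

A *system* with $M$ ports and $K<\infty$ outcomes is a measurable map $\Theta\mapsto(q_k(\Theta))_{k\in[K]}$ from the torus $(\mathbb R/2\pi\mathbb Z)^M$ to probability vectors. The input $u$ is uniform on $\Omega=[-1,1]^d$. In each shot the ports are set to

$$\Theta=\theta+Bu+\sqrt\gamma\,z, \tag{1}$$

and an outcome is drawn from $q(\Theta)$. The noise $z\sim N(0,I_M)$ is drawn afresh in every shot. The *encoding* $(\theta,B)$ is drawn once, independently of the system. The offset $\theta$ is uniform on the torus, and $B\in\mathbb R^{M\times d}$ is independent of $\theta$ with independent standard normal entries. The expected features are

$$x_k(u)=P_k(\theta+Bu),\qquad P_k(\phi)=\mathbb E_z\,q_k(\phi+\sqrt\gamma z). \tag{2}$$

We discard outcomes that never occur. Every $P_k$ is then smooth and positive.

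If a port drives a qubit rotation $e^{-i\Theta_l\hat\sigma^z/2}$, the noise in Eq. (1) is ordinary dephasing, which multiplies coherences by $e^{-\gamma/2}$. The initial state, all other gates and noise, and the measurement are part of $q$.

**Repeated use of a port.** A port may be used several times with the same noise. Independent noise in each of $\nu$ uses is also covered. The mean of $\nu$ independent Gaussians is independent of their deviations from that mean. Absorbing the deviations into $q$ gives a system of the form (2) with variance $\gamma/\nu$.

### B. Resolvable expressive capacity and eigentasks

Let $\bar X_k(u)$ be the frequency of outcome $k$ in $S$ shots. The capacity $C[f]$ of a function with $\mathbb E_uf^2=1$ is one minus the least mean squared error of a linear combination of the $\bar X_k$. The REC $C_T$ is the sum of $C[f]$ over an orthonormal basis.

We use the solution of Ref. [2] in operator form. Let $A$ act on $L^2(\Omega)$ with the kernel

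$$a(u,u')=\sum_k\frac{x_k(u)x_k(u')}{\int_\Omega x_k}. \tag{3}$$

This kernel is symmetric, nonnegative and positive semidefinite, and $\int a(u,u')\,du'=1$. The eigentasks are the eigenfunctions of $A$ with nonzero eigenvalue. These eigenvalues are $1/(1+\beta_k^2)$, where $\beta_k^2$ are the NSR eigenvalues. Hence

$$C[f]=\mathbb E_u[f\,\chi_S(A)f],\qquad C_T=\operatorname{Tr}\chi_S(A),\qquad \chi_S(\alpha)=\frac{S\alpha}{1+(S-1)\alpha}. \tag{4}$$

### C. The large-system law

The *score* of outcome $k$ is $g_k(\phi)=\nabla\ln P_k(\phi)$. Put

$$J_k(\phi)=|g_k(\phi)|^2,\qquad \mathcal F=\mathbb EJ,$$

where $\phi$ is uniform and $k$ is drawn from $P(\phi)$. Thus $\mathcal F$ is the average trace of the Fisher information matrix of the ports. It satisfies $\mathcal F\le M/\gamma$. We call a sequence of systems *self-averaging* if $\mathbb E|J-\mathcal F|=o(M)$. Define

$$\kappa_d(S)=\frac1{\pi^d}\int_{\mathbb R^d}\frac{d\omega}{1+(e^{|\omega|^2}-1)/S}.$$

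**Theorem 1.** Fix $d$, $\gamma>0$ and $S$, and take any sequence of systems with $M\to\infty$, encoded as in Eq. (1).

(a) Let $\sigma(u,\omega)=\sum_kx_k(u)\exp[-|\omega|^2/J_k(\theta+Bu)]$, where terms with $J_k=0$ are omitted. Then

$$\mathbb E\left|C_T-\int_\Omega du\int_{\mathbb R^d}\frac{d\omega}{(2\pi)^d}\,\chi_S\big(\sigma(u,\omega)\big)\right|=o(M^{d/2}). \tag{5}$$

(b) If the sequence is self-averaging, then

$$\mathbb E\,\big\|A-e^{\Delta/\mathcal F}\big\|_1=o(M^{d/2}),\qquad \mathbb E\,\big|C_T-\kappa_d(S)\mathcal F^{d/2}\big|=o(M^{d/2}). \tag{6}$$

Here $\Delta$ is the Neumann Laplacian on $\Omega$, $\|\cdot\|_1$ is the trace norm, and the expectations are over the encoding. For $\mathcal F=0$, $e^{\Delta/\mathcal F}$ means the projection onto constants.

Since the sequence is arbitrary, the error in (a) is uniform over all systems and all $K$. The formula gives the leading term when $J$ is of order $M$ with nonvanishing probability. If $J/M\to0$ in probability, it says that $C_T=o(M^{d/2})$.

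Part (b) also identifies the resolvable functions. The eigenfunctions of $\Delta$ are the cosines $f_{\mathbf n}\propto\prod_i\cos[\pi n_i(u_i+1)/2]$ with integers $n_i\ge0$. The proof gives

$$\mathbb E\sum_{\mathbf n}\left|C[f_{\mathbf n}]-\frac1{1+\beta_{\mathbf n}^2/S}\right|=o(M^{d/2}),\qquad \beta_{\mathbf n}^2=e^{\pi^2|\mathbf n|^2/4\mathcal F}-1. \tag{7}$$

Individual eigentasks may still mix cosines of nearly equal NSR. In the sense of Eq. (7), however, all self-averaging systems with the same $\mathcal F$ resolve the same functions.

The dependence on shots is also universal. One has $\kappa_d(1)=\pi^{-d/2}$, and $\kappa_d(S)\sim(\ln S/\pi)^{d/2}/\Gamma(1+d/2)$ for large $S$. Doubling $\mathcal F$ is therefore worth as much as squaring a large shot number.

## III. Learning with Quantum Systems

### A. The law relating capacity to correlations

Let $H(\gamma)=-\mathbb E_\phi\sum_kP_k\ln P_k$ be the entropy of the outcome at fixed input, averaged over encodings. Since $\partial_\gamma P_k=\frac12\nabla^2P_k$, integration by parts gives de Bruijn's identity [12],

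$$\mathcal F=2\,\partial_\gamma H. \tag{8}$$

By Theorem 1, the REC of a self-averaging system is thus fixed by how quickly dephasing raises its measured entropy.

A *lattice system of range $r$* occupies a cubic box of $L$ sites in $\mathbb Z^D$. Each site has one output bit $b_l$ and $\mu$ ports, some of which may be unused, so $M=\mu L$. For fixed $\Theta$ we require two properties:

1. The distribution of the bits in any set depends only on ports within distance $r$ of that set.
2. Sets at mutual distances greater than $2r$ have mutually independent bits.

Distances are in the maximum norm. Any depth-$r$ circuit of nearest-neighbor channels, applied to a product state and measured site by site, has these properties.

The ETC of Ref. [2], averaged over encodings and measured in nats, is

$$\bar{\mathcal T}(\gamma)=\sum_lH_l(\gamma)-H(\gamma),$$

where $H_l$ is the averaged entropy of bit $l$.

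To isolate the effect of correlations, we compare the system with one that has the same single-bit responses but independent bits, $P^{\rm ind}_b=\prod_lP_{b_l}$. This comparison is standard in neural coding [13]. We denote its REC by $C_T^{\rm ind}$. Both systems are read out with all $2^L$ features.

We also consider a *block readout*. It keeps the sites whose coordinates modulo $R+2r$ all lie in $\{1,\dots,R\}$ and discards the other bits. We denote its REC by $C_T^R$, so that $C_T^R\le C_T$.

**Theorem 2.** Fix $d,S,D,\mu,r$ and $0<\gamma_1<\gamma_2<\infty$, and write $\kappa=\kappa_d(S)$. Every sequence of lattice systems with $L\to\infty$, encoded as in Eq. (1), satisfies

$$\int_{\gamma_1}^{\gamma_2}\mathbb E\left|\,C_T^{2/d}-(C_T^{\rm ind})^{2/d}+2\kappa^{2/d}\,\partial_\gamma\bar{\mathcal T}\,\right|d\gamma=o(L). \tag{9}$$

For each fixed $R$, it also satisfies

$$\limsup_{L\to\infty}\frac1L\int_{\gamma_1}^{\gamma_2}\mathbb E\left[C_T^{2/d}-(C_T^R)^{2/d}\right]d\gamma\le\frac{3\kappa^{2/d}Dr}{R}. \tag{10}$$

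Integrating Eq. (9) gives the sum rule

$$\int_{\gamma_1}^{\gamma_2}\mathbb E\left[C_T^{2/d}-(C_T^{\rm ind})^{2/d}\right]d\gamma=2\kappa^{2/d}\left[\bar{\mathcal T}(\gamma_1)-\bar{\mathcal T}(\gamma_2)\right]+o(L).$$

Correlations raise the capacity when dephasing destroys them, and lower it when dephasing increases them.

Equation (10) says that, on average over noise strengths, nearly all of the capacity survives in blocks of fixed size. These blocks are independent, and each is determined by a bounded part of the circuit. Bounding an estimation gain by the entropy of a boundary is an idea used for inference on amenable graphs in Ref. [14].

### B. Examples

**Helpful correlations.** Divide a chain into segments of $n\ge2$ data qubits, with an ancilla between neighboring data qubits of a segment. Prepare each data qubit in $|+\rangle$ and rotate it about $z$ by its port. Measure the neighboring parities $\hat\sigma^z\hat\sigma^z$ with the ancillas, and then measure the data qubits along $x$.

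The ancillas select a uniformly random $s\in\{\pm1\}^n$, up to overall sign. The data outcomes are uniform except that their product has mean $e^{-\gamma n/2}\cos(s\cdot\phi)$. Averaging the Fisher information of this parity over $\phi$ gives

$$\mathcal F=n\left(1-\sqrt{1-e^{-\gamma n}}\right)\quad\text{per segment}.$$

The segments are independent, so Eq. (6) gives a REC of order $L^{d/2}$. Every single bit is uniform, so $C_T^{\rm ind}=1$. All of the nontrivial capacity comes from correlations.

In this example $C_T^R=1$ for $R<n$, while $\int_0^\infty\mathcal F\,d\gamma=2(1-\ln2)$ per segment. The order $1/R$ in Eq. (10) therefore cannot be improved uniformly in $\gamma_1$ and $\gamma_2$.

**Harmful correlations.** Take independent qubits and copy each outcome onto a fresh qubit. Then $\bar{\mathcal T}=H$, which increases with $\gamma$. The system with independent bits has twice the value of $\mathcal F$, in agreement with Eq. (9).

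**Noise is necessary.** Take the first example with a single segment, $n=M$, at $\gamma=0$. Then $J$ is of order $M$, but $C_T\le S\operatorname{Tr}A\le S\sum_k\max_ux_k(u)\le2S$. Equation (5) thus fails without noise.

### C. The optimal circuit

Theorem 2 compares systems with the same single-bit responses. We now optimize over all circuits.

Let $\varrho$ range over the probability densities on the circle that are trigonometric polynomials of degree at most $\tau$. Let $\varrho_\gamma$ be the convolution of $\varrho$ with $N(0,\gamma)$, and set

$$F_\tau(\gamma)=\max_\varrho\int\frac{(\varrho_\gamma')^2}{\varrho_\gamma}.$$

The maximum exists by compactness.

**Theorem 3.** Fix $d$, $\gamma>0$, $S$ and $\tau$. Consider quantum circuits, encoded as in Eq. (1), in which each $\Theta_l$ enters only through at most $\tau$ qubit rotations $e^{-i\Theta_l\hat\sigma/2}$. The other operations, the number of qubits and the measurement are arbitrary, but independent of $(\theta,B)$. Then

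$$\mathbb E\left(C_T-\kappa_d(S)\,[MF_\tau(\gamma)]^{d/2}\right)_+=o(M^{d/2}).$$

A product of $M$ independent $\tau$-qubit devices attains this value up to $o(M^{d/2})$. For $\tau=1$ one has $F_1=1-\sqrt{1-e^{-\gamma}}$, and an optimal device is a Ramsey qubit: prepare $|+\rangle$, rotate about $z$, and measure along $x$.

Entangling gates can improve a given circuit. In this limit they cannot improve on the best product design.

## IV. Discussion

For noisy random encodings, the exponentially large eigenproblem of Ref. [2] has an explicit leading-order solution. The device enters only through the distribution of $J$. For lattice circuits of fixed depth, the solution turns the observed association between capacity and correlations into a quantitative law. It also shows that a large ETC is not by itself a design goal, since the effect depends on how the ETC responds to noise.

The restrictions matter. We take $M\to\infty$ at fixed $S$ and $d$, and we claim no rate of convergence. The experiments of Ref. [2] used six qubits, $S\gg K$ and positive input weights, so our theorems do not predict their numerical values. Theorem 3 does not cover circuits tuned to the particular weights and offsets. Extending the law to shot numbers or input dimensions that grow with the system remains open.

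## Appendix A: Notation and basic identities

In Appendices A–D we fix an interior point $u\in\Omega$, except where we integrate over it. The point $\phi=\theta+Bu$ is uniform and independent of $B$. Draw the noise $z^*$ and the outcome $k\sim q(\phi+\sqrt\gamma z^*)$. Then $B$ is independent of $(\phi,z^*,k)$.

| Symbol | Meaning |
|---|---|
| $\mathbb E$ | Expectation over $(B,\phi,z^*,k)$ |
| $\mathbb E_k$ | Average over $k\sim P(\phi)$ at fixed $(\phi,B)$ |
| $\langle\cdot\rangle$ | Average over independent samples $z,z'$ from the posterior of $z^*$ given $(\phi,k)$ |
| $m$ | Posterior mean $\langle z\rangle$ |
| $j$ | $\lvert m\rvert^2/M$ |
| $\delta$ | Input scale $\sqrt{\gamma/M}$ |

Under $\mathbb E\langle\cdot\rangle$, the vectors $z^*,z,z'$ are exchangeable and each is standard normal. Constants $c,C$ do not depend on $M$ or on the system, and $M$ is taken sufficiently large.

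For $h\in\mathbb R^d$, put $w=Bh/\sqrt M$, which has law $N(0,|h|^2I/M)$. The input $u+\delta h$ corresponds to the phases $\phi+\sqrt\gamma w$. Shifting the Gaussian integral in Eq. (2) gives

$$\Lambda(h):=\frac{P_k(\phi+\sqrt\gamma w)}{P_k(\phi)}=\left\langle e^{z\cdot w-|w|^2/2}\right\rangle. \tag{A1}$$

The second equality holds for every $w\in\mathbb R^M$. Differentiating it gives $m=\sqrt\gamma\,g_k$ and $j=\gamma J/M$.

Clearly $\mathbb E_k\Lambda=1$. Jensen's inequality gives

$$\mathbb E_k\Lambda^p\le e^{p(p-1)|w|^2/2}\quad(p\ge1\text{ or }p\le0),\qquad \mathbb Ee^{cj}\le\mathbb Ee^{c|z^*|^2/M}=O(1). \tag{A2}$$

We use these bounds to pass from convergence in probability to convergence in mean.

We also need the following change of measure. If $Z_s\sim N(0,(1+s)I_M)$ with $|s|<1$, its $\chi^2$-divergence from $Z_0$ is $(1-s^2)^{-M/2}-1$. By Cauchy–Schwarz,

$$|\mathbb E\,\Phi(Z_s)-\mathbb E\,\Phi(Z_0)|^2\le\left[(1-s^2)^{-M/2}-1\right]\mathbb E\,\Phi(Z_0)^2. \tag{A3}$$

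Here $\Phi$ may also depend on independent random variables.

## Appendix B: Local form of the likelihood

### 1. Concentration of overlaps

**Lemma 1.** For $|t|\le M^{-1/2}/10$,

$$0\le\mathbb E\ln\left\langle e^{t(z-m)\cdot z^*}\right\rangle\le Ct^2M^{3/2}.$$

*Proof.* The logarithm is nonnegative by Jensen's inequality. Since $\phi$ is uniform, $\Theta=\phi+\sqrt\gamma z^*$ is independent of $z^*$. The outcome depends only on $\Theta$, so $z^*$ is independent of $(\Theta,k)$. Define

$$G(y)=\ln P_k(\Theta-\sqrt\gamma y)+|y|^2/2,\qquad\psi(t)=\mathbb E\,G((1+t)z^*).$$

Equation (A1) with $w=-tz^*$ gives $G((1+t)z^*)-G(z^*)=\ln\langle e^{-t(z-z^*)\cdot z^*}\rangle$. Hence

$$\psi(t)-\psi(0)-t\psi'(0)=\mathbb E\ln\left\langle e^{-t(z-m)\cdot z^*}\right\rangle.$$

Let $\Phi(y)=y\cdot\nabla G(y)$. Then $(1+t)\psi'(t)=\mathbb E\,\Phi((1+t)z^*)$. Also $\Phi(z^*)=(z^*-m)\cdot z^*$ has second moment at most $CM^2$. Equation (A3) with $s=2t+t^2$ yields

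$$|(1+t)\psi'(t)-\psi'(0)|\le C|t|M^{3/2}.$$

Since $|\psi'(0)|\le CM$, we obtain $|\psi'(t)-\psi'(0)|\le C|t|M^{3/2}$. Integrating in $t$ proves the lemma. ∎

Take $t=\pm M^{-3/4}$. By Markov's inequality, both logarithms are at most $M^{1/16}$ with probability $1-o(1)$. On that event,

$$\left\langle\mathbf 1\{|(z-m)\cdot z^*|>M^{7/8}\}\right\rangle\le2e^{M^{1/16}-M^{1/8}}\le\tfrac12e^{-M^{1/9}}. \tag{B1}$$

By exchangeability and boundedness of moments, $(z-m)\cdot z'/M\to0$ in $L^2$. Averaging over $z'$ gives $(z-m)\cdot m/M\to0$. Therefore

$$\frac{z\cdot m}M-j\to0,\qquad\frac{z\cdot z'}M-j\to0\qquad\text{in }L^2. \tag{B2}$$

### 2. Gaussian likelihood ratios

Put $Y=B^Tm/\sqrt M$. Given $(\phi,k)$, its law is $N(0,jI_d)$. Define

$$\Lambda_0(h)=e^{h\cdot Y-j|h|^2/2}.$$

**Lemma 2.** For fixed $h$, $\mathbb E|\Lambda(h)-\Lambda_0(h)|\to0$. For fixed $\ell$, $\mathbb E\int_{|h|\le\ell}|\Lambda-\Lambda_0|\,dh\to0$.

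*Proof.* Let $\tilde\Lambda=e^{-|h|^2/2}\langle e^{z\cdot w}\rangle$. Integrating over $B$ gives

$$\mathbb E_B(\tilde\Lambda-\Lambda_0)^2=\left\langle e^{|h|^2\left(\frac{|z+z'|^2}{2M}-1\right)}\right\rangle-2\left\langle e^{|h|^2\left(\frac{|z+m|^2}{2M}-\frac{1+j}2\right)}\right\rangle+e^{j|h|^2}.$$

By Eq. (B2) and $|z|^2/M\to1$, each exponent is $j|h|^2+o(1)$ in probability. The terms are uniformly integrable by Eq. (A2), so the expectation tends to zero.

The ratio $\Lambda/\tilde\Lambda=e^{(|h|^2-|w|^2)/2}$ tends to one in probability, which proves the first claim. The second follows by bounded convergence, since $\mathbb E|\Lambda-\Lambda_0|\le2$. ∎

## Appendix C: Distant inputs

**Lemma 3.** For $\epsilon\in(0,1)$ and $\epsilon'>0$,

$$\lim_{\ell\to\infty}\limsup_{M\to\infty}\;\mathbb P\left(j\ge\epsilon,\ \int_{\ell<|h|\le M}\Lambda(h)\,dh>\epsilon'\right)=0.$$

*Proof.* Constants in this proof may depend on $\epsilon$.

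*Step 1: a good event.* Let $\eta=\epsilon^2/16$ and $e=z^*/|z^*|$, and let $z_\perp$ be the component of $z$ orthogonal to $e$. Define

$$\mathcal Z=\{z:0\le z\cdot e\le2\sqrt M,\ |z_\perp|^2\le(1-\eta)M\},\qquad \mathcal G=\{\langle\mathbf 1_{\mathcal Z^c}\rangle\le e^{-M^{1/9}}\}.$$

The event $\mathcal G$ is independent of $B$.

With probability $1-o(1)$, Eq. (B1) holds together with

$$|z^*|^2\le2M,\qquad m\cdot z^*\ge(j-\epsilon/4)M,\qquad\langle\mathbf 1\{|z|^2>(1+\eta)M\}\rangle\le\tfrac12e^{-M^{1/9}}.$$

The last bound follows from Markov's inequality, since its left side has mean at most $e^{-cM}$.

Suppose also that $j\ge\epsilon$. Every $z$ outside the two exceptional sets then has $z\cdot z^*\ge\epsilon M/2$. It follows that $(z\cdot e)^2\ge2\eta M$, and so $z\in\mathcal Z$. Thus $\mathbb P(j\ge\epsilon,\mathcal G^c)\to0$.

*Step 2: the range $|h|\le h_0:=M^{1/20}$.* Let

$$\mathcal E=\left\{e\cdot w\le\frac{\eta|h|^2}{16\sqrt M},\quad|w|^2\ge(1-\eta/2)|h|^2\right\}.$$

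Gaussian and chi-squared tail bounds give $\mathbb P(\mathcal E^c)\le e^{-\eta^2|h|^2/512}+e^{-\eta^2M/16}$. On $\mathcal E$, every $z\in\mathcal Z$ satisfies

$$z\cdot w-\tfrac12|w|^2\le z_\perp\cdot w+\tfrac\eta8|h|^2-\tfrac12(1-\eta/2)|h|^2.$$

For such $z$ we also have $\mathbb E_Be^{z_\perp\cdot w}\le e^{(1-\eta)|h|^2/2}$. Hence

$$\mathbb E\left[\mathbf 1_{\mathcal E}\left\langle\mathbf 1_{\mathcal Z}\,e^{z\cdot w-|w|^2/2}\right\rangle\right]\le e^{-\eta|h|^2/8}.$$

For the rest of the posterior, Cauchy–Schwarz gives

$$\mathbb E\left[\mathbf 1_{\mathcal G}\left\langle\mathbf 1_{\mathcal Z^c}\,e^{z\cdot w-|w|^2/2}\right\rangle\right]\le e^{-M^{1/9}/2}\left(\mathbb Ee^{|w|^2}\right)^{1/2}\le e^{-M^{1/9}/2+|h|^2}\le e^{-|h|^2}.$$

Since $\mathbb E\Lambda=1$, we conclude that

$$\mathbb E[\mathbf 1_{\mathcal G}\Lambda^{1/2}]\le\mathbb E[\mathbf 1_{\mathcal G\cap\mathcal E}\Lambda]^{1/2}+\mathbb P(\mathcal E^c)^{1/2}\le Ce^{-c|h|^2}. \tag{C1}$$

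*Step 3: the range $|h|>h_0$.* Write $w=w_0+w_1$ as a sum of independent Gaussians, with $w_0\sim N(0,h_0^2I/M)$. Put $\phi'=\phi+\sqrt\gamma w_0$, and factor $\Lambda=\Lambda'\Lambda''$ with

$$\Lambda'=\frac{P_k(\phi')}{P_k(\phi)},\qquad\Lambda''=\frac{P_k(\phi'+\sqrt\gamma w_1)}{P_k(\phi')}.$$

Equation (C1) applies to $\Lambda'$ with $|h|=h_0$.

Relative to $\phi'$, the outcome is generated with noise $z^*-w_0$. This noise is independent of $\phi'$ and has variance $1+s$, where $s=h_0^2/M$. If its variance were one, $\Lambda''$ would have mean one. Since $Ms^2\to0$, Eq. (A3) gives $\mathbb E(\Lambda'')^{1/2}\le2$.

Cauchy–Schwarz now bounds $\mathbb E[\mathbf 1_{\mathcal G}\Lambda^{1/4}]$. Combining this with Step 2, we have for every $h$

$$\mathbb E[\mathbf 1_{\mathcal G}\Lambda(h)^{1/4}]\le Ce^{-c\min(|h|,h_0)^2}. \tag{C2}$$

*Step 4: integration.* By Eq. (A1), $\ln\Lambda(h)+|B(h-h_c)|^2/2M$ is convex in $h$ for any center $h_c$. With probability $1-o(1)$ we have $\|B\|\le2\sqrt M$. In that case, the maximum of $\Lambda$ on a unit cube is at most $e^{d/2}$ times its maximum on the vertices.

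The integral in the lemma is then at most $C\sum\Lambda(h)$, where the sum runs over $h\in\mathbb Z^d$ with $\ell-\sqrt d\le|h|\le M+\sqrt d$. The fourth root is subadditive, so Eq. (C2) gives

$$\mathbb E\left[\mathbf 1_{\mathcal G}\Big(\sum\Lambda(h)\Big)^{1/4}\right]\le C\sum_{|h|\ge\ell-\sqrt d}e^{-c|h|^2}+CM^de^{-cM^{1/10}}.$$

Markov's inequality completes the proof. ∎

## Appendix D: Proof of Theorem 1

### 1. A uniform bound on the kernel

Let $\lambda=\max(1,\|B\|/\sqrt M)$. Any $v\in\Omega$ lies in a cube $Q\subset\Omega$ of side $\delta/\lambda$. Jensen's inequality and Eq. (A2) with $p=-1$ give

$$a(v,v)\le\frac1{|Q|^2}\int_Q\sum_k\frac{x_k(v)^2}{x_k(v')}\,dv'\le\frac{e^d}{|Q|}.$$

Since the kernel is positive semidefinite,

$$\delta^d\sup a\le\mathcal N:=(e\lambda)^d. \tag{D1}$$

All moments of $\mathcal N$ are bounded in $M$. The same holds for $C_T/M^{d/2}$, because $C_T\le S\operatorname{Tr}A$.

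### 2. The limiting kernel

Let $\Omega_u=(\Omega-u)/\delta$ and $\mathcal V=\int_{\Omega_u}\Lambda(h)\,dh$. By Eq. (3),

$$\tilde a(h,h'):=\delta^da(u+\delta h,u+\delta h')=\mathbb E_k\frac{\Lambda(h)\Lambda(h')}{\mathcal V}.$$

We set $\tilde a=0$ if either argument lies outside $\Omega_u$. Define also

$$\bar a(h)=\mathbb E_k\left[(j/4\pi)^{d/2}e^{-j|h|^2/4}\right].$$

**Lemma 4.**

(i) For fixed $h,h'$, $\mathbb E|\tilde a(h,h')-\bar a(h-h')|\to0$.

(ii) There are random variables $\Xi_\ell\le\mathcal N$ with $\lim_\ell\limsup_M\mathbb E\,\Xi_\ell=0$ such that

$$\delta^d\int_{|u'-u|>\ell\delta}a(u,u')f(u')\,du'\le\Xi_\ell$$

for every $f\ge0$ with $\int f\le1$ and $\delta^df\le\mathcal N$.

*Proof.* Let $\mathcal V_0=\int_{\mathbb R^d}\Lambda_0=(2\pi/j)^{d/2}e^{|Y|^2/2j}$, which is infinite if $j=0$. We first show that

$$1/\mathcal V-1/\mathcal V_0\to0\quad\text{in probability}. \tag{D2}$$

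On $\{j\ge\epsilon\}$, the tails of $\Lambda_0$ are uniformly small in probability, because $Y$ is tight. Lemmas 2 and 3 then give $\mathcal V-\mathcal V_0\to0$ in probability on this event. Since $1/\mathcal V_0\le(j/2\pi)^{d/2}$ is tight, the reciprocals converge too.

On $\{j<\epsilon\}$, we have $\Lambda_0(h)+\Lambda_0(-h)\ge2e^{-1/2}$ for $|h|\le\epsilon^{-1/2}$. By Lemma 2, both reciprocals are at most $C\epsilon^{d/2}$ outside an event of probability $o(1)$. Letting $\epsilon\to0$ proves Eq. (D2).

Moreover $1/\mathcal V\le\int_{[0,1]^d}\Lambda^{-1}$ has bounded moments, by Eq. (A2).

(i) By Lemma 2 and Eq. (D2), we may replace $\Lambda(h)\Lambda(h')/\mathcal V$ in mean by

$$\Psi=\frac{\Lambda_0(h)\Lambda_0(h')}{\mathcal V_0}=\left(\frac j{2\pi}\right)^{d/2}\exp\left[\sqrt j\,(h+h')\cdot\zeta-\frac{|\zeta|^2}2-\frac{j(|h|^2+|h'|^2)}2\right].$$

Here $\zeta=B^Tm/|m|$ is standard normal given $(\phi,k)$, and $\Psi=0$ if $m=0$. A Gaussian integral gives $\mathbb E_B\mathbb E_k\Psi=\bar a(h-h')$. It remains to bound the variance of $\mathbb E_k\Psi$ over $B$.

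Take two outcomes $k,k'$, independent given $\phi$. Their vectors $\zeta,\zeta'$ have correlation $\rho=m\cdot m'/(|m||m'|)$ in each coordinate. By Gebelein's inequality [15], functions of two such Gaussian vectors have correlation at most $|\rho|$ in absolute value. Since $0\le\Psi\le j^{d/2}e^{Cj}$,

$$|\operatorname{Cov}_B(\Psi,\Psi')|\le\frac{|m\cdot m'|}M\,(jj')^{(d-1)/2}e^{C(j+j')}.$$

Now $\mathbb E_k\,mm^T\preceq\mathbb E_k\langle zz^T\rangle=I$, so $\mathbb E(m\cdot m')^2\le M$. By Cauchy–Schwarz and Eq. (A2), the expected variance is $O(M^{-1/2})$.

(ii) Split the sum in Eq. (3) according to whether $j\ge\epsilon$ at the point $u$. For the outcomes with $j\ge\epsilon$, use $\delta^df\le\mathcal N$. For the others, use Cauchy–Schwarz in $k$, Eq. (D1) and $\int f\le1$. The integral is at most

$$\mathcal N\,\mathbb E_k\left[\frac{\mathbf 1_{j\ge\epsilon}}{\mathcal V}\int_{\Omega_u\cap\{|h|>\ell\}}\Lambda\right]+\left(\mathcal N\,\mathbb E_k\frac{\mathbf 1_{j<\epsilon}}{\mathcal V}\right)^{1/2}.$$

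The quantity in the first bracket is at most one. By Lemma 3, the first term vanishes in mean as $M\to\infty$ and then $\ell\to\infty$. By Eq. (D2), the mean of the second term has limit superior at most $C\epsilon^{d/4}$.

The integral is also at most $\mathcal N$. Take $\Xi_\ell$ to be the infimum of these bounds over rational $\epsilon$. ∎

### 3. Proof of part (a)

We use the method of moments, as in Szegő-type limit theorems [16]. For $n\ge2$,

$$\delta^d\operatorname{Tr}A^n=\int_\Omega du\int\tilde a(0,h_1)\,\tilde a(h_1,h_2)\cdots\tilde a(h_{n-1},0)\,dh_1\cdots dh_{n-1}.$$

For $n=1$ the inner integral is replaced by $\tilde a(0,0)$.

Consider the cycles that contain a step longer than $\ell$. By cyclic symmetry, their total contribution is at most $n\int\Xi_\ell\,du$. This is Lemma 4(ii), with $f$ the kernel of $A^{n-1}$. For the corresponding integral of $\bar a$, such cycles contribute at most $Cn\ell^{-d}$, because $\int\bar a\le1$ and $\bar a(h)\le C|h|^{-d}$.

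The remaining cycles lie in a bounded set of $h$. There Lemma 4(i) lets us replace $\tilde a$ by $\bar a$. The factors are bounded by $\mathcal N$ or $\bar a(0)$, whose moments are bounded uniformly in $u$. Dominated convergence, followed by $\ell\to\infty$, gives

$$\mathbb E\left|\delta^d\operatorname{Tr}A^n-\int_\Omega\bar a^{*n}(0)\,du\right|\to0.$$

The Fourier transform of $\bar a$ is $\mathbb E_k[\mathbf 1_{j>0}\,e^{-|\xi|^2/j}]=\sigma(u,\xi/\delta)$. Fourier inversion therefore proves Eq. (5) with $\alpha^n$ in place of $\chi_S(\alpha)$.

Finally, approximate $\chi_S(\alpha)/\alpha$ within $\epsilon$ on $[0,1]$ by a polynomial. This changes each term of Eq. (5) by at most $\epsilon$ times the corresponding $n=1$ quantity, whose mean is $O(M^{d/2})$. Letting $\epsilon\to0$ proves (a).

### 4. Proof of part (b)

Let $A_0=e^{\Delta/\mathcal F}$. By passing to subsequences, assume that $\gamma\mathcal F/M\to j_\infty\in[0,1]$. Self-averaging gives $j\to j_\infty$ in probability. If $j_\infty=0$, both $\mathbb E\operatorname{Tr}A$ and $\operatorname{Tr}A_0$ are $o(M^{d/2})$, and the claims follow.

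Suppose that $j_\infty>0$. By the method of images, the rescaled kernel of $A_0$ at an interior point converges to $(j_\infty/4\pi)^{d/2}e^{-j_\infty|h|^2/4}$ and is bounded by $Ce^{-c|h|^2}$. The function $\bar a(h)$ has the same limit. Lemma 4, with $f=a(u,\cdot)$ in part (ii), gives

$$\mathbb E\|A-A_0\|_2^2=o(M^{d/2}),\qquad\mathbb E|\operatorname{Tr}(A-A_0)|=o(M^{d/2}),$$

where $\|\cdot\|_2$ is the Hilbert–Schmidt norm.

Let $\Pi$ project onto the leading $n_0=\lceil tM^{d/2}\rceil$ eigenvectors of $A_0$. Decompose $X=A-A_0$ as $\Pi X+\Pi^\perp X\Pi+\Pi^\perp X\Pi^\perp$. Since $A$ and $A_0$ are positive,

$$\|X\|_1\le3\sqrt{n_0}\,\|X\|_2+|\operatorname{Tr}X|+2\operatorname{Tr}(\Pi^\perp A_0).$$

Divide by $M^{d/2}$, and let $M\to\infty$ and then $t\to\infty$. This proves the trace-norm claim.

The identity

$$\chi_S(A)-\chi_S(A_0)=S\,[1+(S-1)A]^{-1}(A-A_0)\,[1+(S-1)A_0]^{-1}$$

shows that $\|\chi_S(A)-\chi_S(A_0)\|_1\le S\|X\|_1$. Taking diagonal elements in the cosine basis gives Eq. (7). A Riemann sum gives $\operatorname{Tr}\chi_S(A_0)=\kappa_d(S)\mathcal F^{d/2}+o(M^{d/2})$, which completes the proof. ∎

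## Appendix E: Proof of Theorem 2

**Independent bits.** Each port influences at most $\nu=(2r+1)^D$ bits. We can generate $P^{\rm ind}$ by giving each bit its own independent noise. By the remark on repeated use in Sec. II A, this is a system with noise variance $\gamma/\nu$, so Theorem 1 applies to it.

Its score is the sum of the single-bit scores, which are independent and centered given $\phi$. Equation (8), applied to each bit, gives

$$\mathcal F^{\rm ind}=2\partial_\gamma\sum_lH_l,\qquad\mathcal F-\mathcal F^{\rm ind}=-2\partial_\gamma\bar{\mathcal T}. \tag{E1}$$

The coordinates of this score have bounded fourth moments, being fixed multiples of posterior means of Gaussians. Coordinates at distance greater than $4r$ are independent. Hence $\operatorname{Var}J^{\rm ind}=O(L)$, and this system is self-averaging at every $\gamma$.

**Blocks.** Distinct blocks are independent and depend on disjoint ports. Their squared score $J^R$ is thus a sum of independent terms with bounded variances. Consequently

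$$\mathbb E|J^R-\mathcal F^R|\le C_R\sqrt L$$

uniformly on $[\gamma_1,\gamma_2]$.

The block score $g^R$ is the conditional expectation of $g$ given $\phi$ and the retained bits. Therefore

$$\mathcal D:=\mathbb E|g-g^R|^2=\mathcal F-\mathcal F^R=2\partial_\gamma(H-H^R).$$

Here $H-H^R$ is the conditional entropy of the discarded bits, of which there are at most $2DrL/R$. It follows that

$$\int_{\gamma_1}^{\gamma_2}\mathcal D\,d\gamma\le4\ln2\cdot\frac{DrL}R\le\frac{3DrL}R. \tag{E2}$$

**The full system.** Cauchy–Schwarz and $\mathcal F\le M/\gamma$ give

$$\mathbb E|J-\mathcal F|\le2\sqrt{\mathcal DM/\gamma}+\mathcal D+C_R\sqrt L.$$

Integrate over $\gamma$, use Eq. (E2), and let $L\to\infty$ and then $R\to\infty$. This gives $\int_{\gamma_1}^{\gamma_2}\mathbb E|J-\mathcal F|\,d\gamma=o(L)$.

Every subsequence thus has a further subsequence that is self-averaging at almost every $\gamma\in[\gamma_1,\gamma_2]$. The moment bounds from Eq. (D1) are uniform on this interval. Theorem 1(b) and dominated convergence yield

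$$\int_{\gamma_1}^{\gamma_2}\mathbb E\left|C_T^{2/d}-\kappa^{2/d}\mathcal F\right|d\gamma=o(L).$$

The same estimate holds for the system with independent bits and for the block readout. Equation (E1) now gives Eq. (9), and Eq. (E2) gives Eq. (10). ∎

## Appendix F: Proof of Theorem 3

**One port at a time.** Each $q_k$ is a nonnegative trigonometric polynomial of degree at most $\tau$ in each port. Given $k$ and the other coordinates $\phi_{-l}$, the density of $\phi_l$ is proportional to $P_k(\phi)$. It therefore has the form $\varrho_\gamma$, and its logarithmic derivative is $m_l/\sqrt\gamma$. Hence

$$\mathbb E[m_l^2\mid k,\phi_{-l}]\le j_*:=\gamma F_\tau(\gamma). \tag{F1}$$

This bounds the mean of $j$. Since the circuit need not be self-averaging, we must also exclude upward fluctuations.

**Insensitivity to one port.** Let $j^{(l)}$ be the value of $j$ for the same outcome when $\phi_l$ is reset to zero. This is a shift of $\phi$ by $\sqrt\gamma\,v\,e_l$, where $e_l$ is a coordinate vector and $|v|\le\pi/\sqrt\gamma$. Differentiating Eq. (A1) shows that the new posterior mean is

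$$\langle zT(z)\rangle-v\,e_l,\qquad T(z)=\frac{e^{vz_l}}{\langle e^{vz_l}\rangle}\le e^{|v|(|z_l|+|m_l|)}.$$

All moments of $T$ are bounded uniformly in $l$, and

$$\frac{|\langle zT\rangle|^2}M-j=\left\langle\left(\frac{z\cdot z'}M-j\right)T(z)T(z')\right\rangle.$$

Equation (B2) and Cauchy–Schwarz give $\max_l\mathbb E|j-j^{(l)}|\to0$.

**Upper bound.** Let $\psi(j)=\min\{1,(j-j_*)_+\}$. The variable $j^{(l)}$ depends only on $(k,\phi_{-l})$, and $\mathbb Em_l^4\le3$. Equation (F1) gives, uniformly in $l$,

$$\mathbb E[m_l^2\psi(j)]=\mathbb E[m_l^2\psi(j^{(l)})]+o(1)\le j_*\,\mathbb E\psi(j)+o(1).$$

Averaging over $l$ gives $\mathbb E[(j-j_*)\psi(j)]\le o(1)$. Thus $(j-j_*)_+\to0$ in probability. By Eq. (A2),

$$\mathbb E\int\left(\sigma(u,\omega)-e^{-|\omega|^2/MF_\tau}\right)_+d\omega\le\pi^{d/2}\,\mathbb E\left(J^{d/2}-(MF_\tau)^{d/2}\right)_+=o(M^{d/2}).$$

Since $\chi_S$ is increasing and $S$-Lipschitz, Theorem 1(a) proves the upper bound.

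**Attainment.** By the Fejér–Riesz theorem, a maximizing density is proportional to $|\sum_{n=0}^\tau c_ne^{in\Theta}|^2$ with $\sum_n|c_n|^2=1$. Prepare $\sum_nc_n|1^n0^{\tau-n}\rangle$ and rotate each qubit about $z$ by $\Theta$. Then measure in the Fourier basis of these $\tau+1$ states.

Outcome $k$ has probability proportional to $\varrho(\Theta-2\pi k/(\tau+1))$, so the average Fisher information after dephasing is $F_\tau$. For $M$ such devices, $J$ is a sum of independent, identically distributed terms. Theorem 1(b) applies with $\mathcal F=MF_\tau$.

For $\tau=1$, $\varrho_\gamma$ is a translate of $(1+v\cos\phi)/2\pi$ with $0\le v\le e^{-\gamma/2}$. Its Fisher information is $1-\sqrt{1-v^2}$. This is largest at $v=e^{-\gamma/2}$, which the Ramsey qubit attains. ∎
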